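\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\xv}{\boldsymbol x}
\newcommand{\Xv}{\boldsymbol X}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dc}{dc}
\DeclareMathOperator{\BER}{BER}

\title{Self-balancing Auxiliary Hyperplanes and Plane Cubics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small The Distance-weighted Support Vector Machine of Qiao and Zhang fits two parallel hyperplanes under two different losses, so that the one used for classification will be less sensitive to imbalanced class sizes. We ask which pairs of convex margin losses remove this sensitivity exactly: without class weights, the population rule should minimize the balanced error for every distribution. We determine all such pairs, assuming no smoothness. A pair has the property if and only if the derivatives of the two losses trace two arcs of one symmetric plane cubic under its Hamiltonian flow, subject to explicit sign conditions. The solutions form a five-parameter family, and a generic member is given by elliptic functions. No nonincreasing loss can serve on the main hyperplane, and the hinge, DWD and exponential losses cannot serve on the auxiliary one. The logistic loss can, and we find all of its partners in closed form. Every solution satisfies an excess risk bound for the balanced error.}

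\vspace{0.15in}
\noindent\textit{KEYWORDS}: Balanced error; Elliptic functions; Fisher consistency; Imbalanced data; Margin loss; Web geometry.

\section{Introduction}
In binary classification, a discriminant function $f$ is fitted to observations of $(\Xv,Y)\in\R^d\times\{+1,-1\}$, and a new point $\xv$ receives the label $\sgn f(\xv)$. The class proportions in the training data often reflect only how the data were collected. One then wants a rule that does not depend on them. The usual criterion is the balanced error rate (BER), the average of the two within-class error rates. Write
\[
q(\xv)=\mathbb P(Y=+1\mid\Xv=\xv),\qquad \pi=\mathbb P(Y=+1).
\]
The BER is minimized by $\sgn\{q(\xv)-\pi\}$, which simply compares the two class densities.

Standard methods such as the Support Vector Machine (SVM) and Distance-weighted Discrimination \citep[DWD;][]{marron} aim at $\sgn\{q(\xv)-1/2\}$ instead. The familiar remedies use the class proportions to weight the loss \citep{lin,qiao10,scott}, to move the cutoff \citep{menon13}, or to adjust the scores \citep{menon21,cortes}. Methods for more general ratio criteria maximize a quotient of risks \citep{bao} or search over costs \citep{mao}. For the behavior of linear classifiers under extreme imbalance, see \citet{owen} and \citet{glasserman}.

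\citet{qz} took a different route, which \citet{sun} extended to several classes. Their Distance-weighted Support Vector Machine (DWSVM) has no class weights. It places the hinge loss on a main hyperplane and the DWD loss on a parallel auxiliary hyperplane, and lets the data choose the gap between them. They train on classes in the ratio $4:1$ and test on classes of equal size, so their criterion is the BER. The distinction matters. For their two Gaussian classes at distance $2.7$, the rule $\sgn(q-1/2)$ has within-class errors of about $3\%$ and $20\%$, whereas $\sgn(q-\pi)$ has about $9\%$ in each class. Their theoretical result on imbalance is that the intercept stays bounded, and they point out that this is weaker than complete insensitivity.

This leaves a natural question. Can an auxiliary hyperplane cancel the imbalance \emph{exactly}, and if so, with which two losses? In this article we give a complete answer at the population level. Call such a pair of losses self-balancing. For one convex margin loss, Fisher consistency is a local condition, namely a negative derivative at zero \citep{bartlett}. Self-balancing turns out to be rigid. It forces both losses to be real analytic wherever they are used, and leaves only five parameters, which are the coefficients of a cubic curve. We are not aware of earlier work on this question.

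The geometry involved is classical. \citet{graf} showed that three families of lines forming a hexagonal web are dual to a plane cubic. This is a case of the converse of Abel's theorem \citep{blaschke,griffiths,henkin}, and a related functional equation is solved by \citet{braden}. What is new here is that the statistical requirement produces this configuration from convexity alone, together with the resulting classification of losses. We prove the geometric facts in the low regularity that we need.

Section \ref{sec:old} reviews the two-hyperplane method and states the problem. Section \ref{sec:new} constructs losses from cubics, and Section \ref{sec:ex} works out examples. The classification and its consequences are in Section \ref{sec:theory}, followed by a discussion in Section \ref{sec:end}. Proofs are in the appendices.

\section{Classification with two hyperplanes}\label{sec:old}
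\subsection{Losses and risks}
A \emph{loss} is a convex function $\R\to\R$ that is bounded below. Given a main loss $\phi$ and an auxiliary loss $\psi$, consider
\begin{equation}\label{risk}
J(f,\Delta)=\E\big[\phi\big(Yf(\Xv)\big)+\psi\big(Y\{f(\Xv)+\Delta\}\big)\big].
\end{equation}
As in the population analysis of \citet{qz}, $f$ ranges over all measurable functions, and the auxiliary function $f+\Delta$ differs from it by a free constant $\Delta\in\R$. Only $\sgn f$ is used to classify.

Throughout, distributions satisfy $0<q(\Xv)<1$ almost surely. We call $(\phi,\psi)$ \emph{self-balancing} if, for every such distribution, $J$ has a minimizer and every minimizer satisfies
\[
\sgn f(\Xv)=\sgn\{q(\Xv)-\pi\}\quad\text{almost surely on }\{q(\Xv)\ne\pi\}.
\]
The same two losses must work for every $\pi$. We write
\[
C_\phi(q,t)=q\phi(t)+(1-q)\phi(-t)
\]
for the conditional risk, and define $C_\psi$ in the same way. Derivatives and subdifferentials of these functions are taken in $t$.

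\subsection{DWSVM}
In DWSVM, $\phi$ is a hinge loss with slope $-B<0$ at zero, and $\psi$ is a DWD loss with $-A\le\psi'\le0$. In the original notation, $A=\alpha C_{dwd}$ and $B=(1-\alpha)C_{svm}$. For any $\Delta$,
\[
C_\phi'(q,0)+C_\psi'(q,\Delta)\ge(1-q)B-q(A+B).
\]
Hence a minimizer of (\ref{risk}) is negative wherever $q<B/(A+2B)$. If the class densities are fixed and positive and $\pi\to0$, then $q\to0$ pointwise and the BER tends to $1/2$. So this pair is not self-balancing.

\section{Self-balancing pairs}\label{sec:new}
\subsection{Simple prototype: least squares}\label{sec:proto}
Take $\phi(t)=t^2$ and $\psi(t)=(1-t)^2$, so that $J=\E\{f^2+(Y-f-\Delta)^2\}$. For fixed $\Delta$ the best score is $(2q-1-\Delta)/2$, and the best gap is then $\Delta=2\pi-1$. Thus $f=q-\pi$, and the pair is self-balancing. This is least squares with centered labels in another form \citep[compare][Chapter 5]{duda}.

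\subsection{Pairs generated by a cubic}\label{sec:cubic}
We work in a plane with coordinates $(u,v)$, which will record slopes of losses. Put
\[
s=u+v,\qquad e_q=(1-q,q),\qquad \ell_q(u,v)=qu-(1-q)v.
\]
The lines with direction $e_q$ are the level sets of $\ell_q$, and $\ell_q(e_\pi)=q-\pi$.

Let $F$ be a real polynomial of degree three with $F(u,v)=F(v,u)$ and $F(0,0)=0$. It lies in the five-dimensional span of $s,s^2,s^3,uv,suv$. We call $F$ \emph{admissible} if the following hold for all $\pi,q\in(0,1)$.
\begin{description}
\item[C1] The polynomial $r\mapsto F(re_\pi)$ has a positive coefficient of $r^3$ and three roots $0<\lambda_\pi<\kappa_\pi$. We call $\lambda_\pi e_\pi$ a \emph{middle} point.
\item[C2] The polynomial $r\mapsto F(\lambda_\pi e_\pi+re_q)$ has a negative root and a positive root. We call the corresponding points \emph{lower} and \emph{upper} points.
\item[C3] At these lower and upper points, $F_u\ge0$ and $F_v\ge0$.
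\end{description}

The three roots in C2 are simple. The lower, middle and upper points therefore depend smoothly on $(\pi,q)$ and fill three connected subsets of the regular part of $\{F=0\}$. These subsets are relatively open, because the middle point is injective in $\pi$ and the other two are injective in $q$. The sum $F_u+F_v$ is positive on the lower and upper sets by C3. It is negative on the middle set by C2 with $q=1/2$. Thus $u-v$ is strictly monotone on each set under the Hamiltonian flow
\begin{equation}\label{flow}
\dot u=F_v(u,v),\qquad \dot v=-F_u(u,v),
\end{equation}
and each set is an open arc of a trajectory.

Let $\gamma_i:I_i\to\R^2$, $i=1,2,3$, be the solutions of (\ref{flow}) that traverse the lower, middle and upper arcs once, with
\[
\gamma_1(0)=(0,0),\qquad\gamma_2(0)=\lambda_{1/2}e_{1/2},\qquad\gamma_3(0)=\kappa_{1/2}e_{1/2}.
\]
By symmetry, each $I_i$ is an open interval symmetric about zero, and $\gamma_i(-t)$ is $\gamma_i(t)$ with its coordinates exchanged. We say that $F$ \emph{generates} the pair of losses $(\phi,\psi)$ if
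\begin{equation}\label{gen}
\big(\phi'(t),\phi'(-t)\big)=\gamma_1(t)\ \text{ on }I_1,\qquad
-\big(\psi'(t),\psi'(-t)\big)=\gamma_3(-t)\ \text{ on }I_3.
\end{equation}
In particular, the two losses obey the same quadratic law on these intervals:
\begin{equation}\label{ode}
\phi''(t)=F_v\big(\phi'(t),\phi'(-t)\big),\qquad
\psi''(t)=F_v\big(-\psi'(t),-\psi'(-t)\big).
\end{equation}
Outside $I_1$ and $I_3$, any continuation as a loss is allowed. The optimal scores never go there.

\subsection{Understanding the construction}
\subsubsection*{Three points on a line}
For differentiable losses, put $P(t)=(\phi'(t),\phi'(-t))$ and $Q(t)=-(\psi'(t),\psi'(-t))$. The stationarity equation for $f(\xv)$ says that $P(f)$ and $Q(f+\Delta)$ lie on a line $\ell_q=c$, where $q=q(\xv)$ and $c=c(\xv)$. The equation for $\Delta$ is $\E c(\Xv)=0$. If it is to detect $\pi=\E q(\Xv)$ and nothing else about the distribution, then $c$ should be a multiple $\lambda(q-\pi)$. This means that all the lines pass through the point $\lambda e_\pi$, which is the middle point.

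\subsubsection*{Why a cubic}
The three points are collinear when their parameters $f$, $\Delta$ and $-(f+\Delta)$ sum to zero. This is the addition law on a cubic curve. In the prototype the cubic is a union of three parallel lines, $F=s(s-2)(s-4)/4$.

\section{Examples}\label{sec:ex}
\subsection{Example 1: partners of the logistic loss}
Let $\psi(t)=\log(1+e^{-t})$. For $\theta>0$ take
\begin{equation}\label{logF}
F=(s-1)G,\qquad G=uv+\theta s(s-1).
\end{equation}
Condition C1 holds with $\lambda_\pi=\theta/\{\theta+\pi(1-\pi)\}$ and $\kappa_\pi=1$.

Consider a line of positive slope through a middle point. Going forward, it meets $s=1$ inside the positive quadrant, where $F_u=F_v=uv>0$. Going backward, it leaves the quadrant at a point where $G\le0$. Since $G$ has a positive leading coefficient on the line, its second root lies at or beyond that point. This proves C2.

On $\{G=0\}$ we have $G_u^2=(v-\theta)^2+4\theta v^2>0$, and symmetrically for $G_v$. Both derivatives equal $-\theta$ at the origin, so both are negative on the lower arc. As $s<1$ there, C3 follows.

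On $s=1$ the flow is $\dot u=uv$, which gives the logistic loss in (\ref{gen}). On the conic, put $p=v/s$. Then
\[
(u,v)=\frac{\theta\,e_p}{\theta+p(1-p)},\qquad
\dot p=-\frac{uF_u+vF_v}{s^2}=\frac{\theta(1-s)}{s}=p(1-p).
\]
The trajectory through the origin has $1/p=1-e^{-t}$. Write $\theta=a/(1-a)^2$ with $0<a<1$. Then $\phi'(t)=a(1-e^{-t})/\{(1-ae^t)(1-ae^{-t})\}$, so up to a constant $\phi$ equals
\begin{equation}\label{partner}
\phi_a(t)=-\frac{a\log(e^{-t}-a)+\log(1-ae^{-t})}{1+a},
\qquad |t|<\log(a+a^{-1}-1).
\end{equation}
The interval shown is $I_1$. Indeed, $u<1$ on the lower arc, the value $1$ is approached by letting $q\to1$ and then $\pi\to0$, and $\phi_a'(t)=1$ at $e^t=a+a^{-1}-1$. The derivative is bounded on $I_1$, so $\phi_a$ can be continued linearly.

\subsection{Example 2: elliptic losses}
Fix $0<k<1$ and let $F_0=s(1-s)(1-k^2s)$. For $F_0$, conditions C1--C3 hold with strict inequalities on the compact square $0\le\pi,q\le1$. They therefore hold for every $F$ near $F_0$ in the five-dimensional space. For such $F$ the arcs are bounded and $|F_u+F_v|$ is bounded away from zero on them, so the intervals $I_i$ are bounded. By C3, (\ref{gen}) defines convex Lipschitz functions on $I_1$ and $I_3$, and these extend to losses on $\R$.

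In particular, $F=bF_0-(u-v)^2/(4b)$ is admissible for all sufficiently large $b$. Its flow satisfies
\[
u-v=b\dot s,\qquad \dot s^2=4s(1-s)(1-k^2s).
\]
In terms of the Jacobi functions of modulus $k$, we get $s=\sn^2t$ on the lower arc and $s=k^{-2}\dc^2t$ on the upper arc. On $I_1$ and $I_3$ respectively, the losses are
\[
\phi(t)=\frac12\Big(b\sn^2t+\int_0^t\sn^2r\,dr\Big),\qquad
\psi(t)=\frac1{2k^2}\Big(b\dc^2t-\int_0^t\dc^2r\,dr\Big).
\]

\section{Theoretical properties}\label{sec:theory}
We first show that the construction gives exactly the self-balancing pairs. We then apply this to familiar losses and bound the excess balanced error.

\subsection{Classification}
\begin{theorem}\label{main}
A pair of losses is self-balancing if and only if it is generated by an admissible cubic $F$. In that case $F$ is unique, and for every distribution the minimizer of $J$ is unique up to null sets.
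\end{theorem}

The losses are not assumed to be differentiable or strictly convex. Both properties follow on the intervals $I_1$ and $I_3$.

\begin{corollary}\label{family}
The cubics that generate self-balancing pairs contain a nonempty open subset of the span of $s,s^2,s^3,uv,suv$. For $F$ outside a proper algebraic subset, $\phi'$ on $I_1$ and $\psi'$ on $I_3$ are restrictions of nonconstant elliptic functions.
\end{corollary}

\subsection{Familiar losses}
\begin{corollary}\label{familiar}
\begin{enumerate}
\item[(i)] In a self-balancing pair, both losses are analytic near zero, with $\phi'(0)=0<\phi''(0)$ and $\psi'(0)<0<\psi''(0)$. In particular, $\phi$ cannot be nonincreasing.
\item[(ii)] The auxiliary loss of a self-balancing pair cannot be a hinge, DWD or exponential loss.
\item[(iii)] With $\psi(t)=\log(1+e^{-t})$, the pair $(\phi,\psi)$ is self-balancing if and only if, for some $a\in(0,1)$, $\phi-\phi_a$ is constant on the interval in (\ref{partner}).
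\end{enumerate}
\end{corollary}

Part (i) covers every convex auxiliary loss. It also covers main losses such as $\max(-t,0)$ and $\max(-t,0)^2$, which one might try after shrinking the SVM margin to zero. Exact balance requires the main loss to penalize correctly classified points.

\subsection{Excess balanced error}
Let $\BER^*$ be the smallest balanced error, and let ties $f=0$ be broken in any way.

\begin{theorem}\label{regret}
Let an admissible $F$ generate $(\phi,\psi)$, and let the distribution have class proportion $\pi$. Choose $L>0$ such that $\phi(t)-\phi(0)\le Lt^2/2$ for $|t|\le\lambda_\pi/L$. Then for every $f$ and $\Delta$,
\[
\BER(\sgn f)-\BER^*\le\frac{1}{\pi(1-\pi)\lambda_\pi}\sqrt{\frac L2\big\{J(f,\Delta)-\min J\big\}}.
\]
\end{theorem}

Every sufficiently large $L$ qualifies, by Corollary \ref{familiar}(i). Thus any procedure that drives $J$ to its minimum is consistent for the balanced error.

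\section{Conclusion}\label{sec:end}
An auxiliary hyperplane can cancel class imbalance exactly, with the gap $\Delta$ acting as an estimate of the class proportion. It does so precisely when the two losses come from one admissible cubic. The hinge and DWD losses do not, while the logistic loss does when paired with (\ref{partner}).

These results concern the unpenalized population risk over all measurable scores. They do not assert exact balance in a misspecified linear model, and we make no claim that the new losses outperform class weighting in finite samples. It would be useful to know which admissible cubic is the most efficient. We also leave open the corresponding classification for several auxiliary hyperplanes or several classes.

\section*{Appendices}
\subsection*{Proof of Theorem \ref{main}: sufficiency}
Let $F$ be admissible. For $(\pi,q)\in(0,1)^2$, the line in C2 is $\ell_q=c$ with $c=\lambda_\pi(q-\pi)$. It meets the three arcs at points $\gamma_i(t_i)$, and the times $t_i$ are smooth in $(\pi,q)$. We first verify Abel's relation
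\begin{equation}\label{abel}
t_1+t_2+t_3=0.
\end{equation}
Parametrize the line by $s$. Let $g(s)$ be the restriction of $F$ to it, with roots $s_1<s_2<s_3$. By (\ref{flow}),
\[
\ell_q(\dot\gamma_i(t_i))=qF_v+(1-q)F_u=g'(s_i).
\]
Differentiating $\ell_q(\gamma_i(t_i))=c$ gives $g'(s_i)\,dt_i=dc-s_i\,dq$. A cubic with simple roots satisfies $\sum_i1/g'(s_i)=\sum_is_i/g'(s_i)=0$. Hence $t_1+t_2+t_3$ is constant, and it vanishes at $\pi=q=1/2$.

Now let $F$ generate $(\phi,\psi)$, and fix a distribution. Put $f^*(\xv)=t_1(\pi,q(\xv))$ and $\Delta^*=t_2$, which depends only on $\pi$. By (\ref{gen}) and (\ref{abel}),
\[
C_\phi'(q,f^*)=c,\qquad C_\psi'(q,f^*+\Delta^*)=-c.
\]
On $I_1$, the function $C_\phi'(q,t)=\ell_q(\gamma_1(t))$ vanishes at zero and has derivative $qF_v+(1-q)F_u>0$. Therefore $\sgn f^*=\sgn c=\sgn(q-\pi)$. Also
\[
D_{\xv}(t)=C_\phi(q,t)-C_\phi(q,f^*)-c(t-f^*)
\]
is nonnegative on $\R$ and vanishes only at $t=f^*(\xv)$.

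By convexity of $C_\psi$, the conditional risk of any $(f,\Delta)$ exceeds that of $(f^*,\Delta^*)$ by at least $D_{\xv}(f(\xv))-c(\Delta-\Delta^*)$. Taking $f=0$ shows that $J(f^*,\Delta^*)$ is finite. Since $c$ is bounded and $\E c=0$,
\begin{equation}\label{excess}
J(f,\Delta)-J(f^*,\Delta^*)\ge\E D_{\Xv}(f(\Xv)).
\end{equation}
So $(f^*,\Delta^*)$ is a minimizer, and every minimizer has $f=f^*$ almost surely. Since $C_\psi(q,\cdot)$ is strictly convex on $I_3$, it also has $\Delta=\Delta^*$.\qed

\subsection*{Proof of Theorem \ref{main}: necessity and uniqueness of $F$}
Let $(\phi,\psi)$ be self-balancing. After adding constants, we may assume that both losses are nonnegative.

Neither loss is constant. If $\phi$ were, $(f+r,\Delta-r)$ would be a minimizer for all $r$ whenever $(f,\Delta)$ is one. If $\psi$ were, the optimal scores at $q=1/2$ would not depend on $\pi$. Both conclusions contradict the sign requirement. Hence $C_\phi(q,t)$ and $C_\psi(q,t)$ tend to infinity with $|t|$, locally uniformly in $q\in(0,1)$.

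Define
\begin{equation}\label{profile}
\Phi(q,\Delta)=\min_{t\in\R}\{C_\phi(q,t)+C_\psi(q,t+\Delta)\},
\end{equation}
and let $M(q,\Delta)$ be the compact interval of minimizers. The function $\Phi$ is concave in $q$, and convex and coercive in $\Delta$. It satisfies $0\le\Phi\le\phi(0)+\psi(\Delta)+\psi(-\Delta)$. Its one-sided derivatives in $\Delta$ are thus bounded in $q$ and commute with integration over $q$.

Every probability law $\mu$ on $(0,1)$ occurs as the law of $q(\Xv)$, and its mean is $\pi$. Call $\Delta$ \emph{$\mu$-optimal} if it minimizes $\int\Phi(q,\cdot)\,d\mu$. Such a $\Delta$ exists. Together with either of the measurable selections $\min M(q,\Delta)$ and $\max M(q,\Delta)$, it minimizes $J$. Let $I$ be the set of $\Delta$ that are $\mu$-optimal for some $\mu$ with full support.

\paragraph{Step 1: the gap determines the class proportion.}
Let $\Delta$ be $\mu$-optimal, where $\mu$ has full support and mean $\pi$. Let $d_-(q)\le d_+(q)$ be the one-sided derivatives at $t=0$ of the objective in (\ref{profile}). Both are affine in $q$. Self-balancing gives $d_+<0$ on a dense subset of $(\pi,1)$ and $d_->0$ on a dense subset of $(0,\pi)$. Hence $d_-(\pi)=d_+(\pi)=0$.

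The objective at $q=\pi$ is a positive combination of four convex functions, so each of them is differentiable at $t=0$. Thus $\phi$ is differentiable at $0$, $\psi$ is differentiable at $\pm\Delta$, and
\begin{equation}\label{atzero}
C_\phi'(q,0)+C_\psi'(q,\Delta)=-\kappa(q-\pi)\quad\text{for all }q,
\end{equation}
with $\kappa>0$. Consequently $\pi=\tau(\Delta)$ and $\kappa=\kappa(\Delta)$ are functions of $\Delta\in I$, and $\tau$ maps $I$ onto $(0,1)$. Moreover $0\in M(\tau,\Delta)$, and for every $q\ne\tau$ all elements of $M(q,\Delta)$ have the sign of $q-\tau$.

\paragraph{Step 2: the derivative in the gap is affine in $q$.}
This is a level-set argument of the kind used in property elicitation \citep{osband,finocchiaro}. Keep $\mu$, $\pi$ and $\Delta$ as above. Some fixed convex combination $w(q)$ of the two one-sided derivatives of $\Phi(q,\cdot)$ at $\Delta$ satisfies $\int w\,d\mu=0$.

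If $\Delta$ is $\nu$-optimal for any law $\nu$, it is also optimal for $(\mu+\nu)/2$, and Step 1 shows that $\nu$ has mean $\pi$. This applies whenever $\int w\,d\nu=0$. Point masses show that $w$ can vanish only at $\pi$, so $w$ takes both signs. Two-point laws show that
\[
\frac{q_1-\pi}{w(q_1)}=\frac{q_2-\pi}{w(q_2)}\quad\text{whenever }w(q_1)<0<w(q_2).
\]
Hence $w(q)=-\lambda(q-\pi)$ for all $q$, with $\lambda\ne0$.

Let $w_0$ be any subgradient of $\Phi(q_0,\cdot)$ at $\Delta$. For small $\varepsilon>0$ there is $q_1\in(0,1)$ with $\varepsilon w_0+(1-\varepsilon)w(q_1)=0$. Then $\Delta$ is optimal for $\varepsilon\delta_{q_0}+(1-\varepsilon)\delta_{q_1}$. This law must have mean $\pi$, which forces $w_0=w(q_0)$. We conclude that, for all $q\in(0,1)$ and $\Delta\in I$,
\begin{equation}\label{affine}
\partial_\Delta\Phi(q,\Delta)=-\ell_q(R(\Delta)),\qquad R(\Delta)=\lambda(\Delta)e_{\tau(\Delta)}.
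\end{equation}

The set $I$ is an interval. Indeed, let $\Delta_0<\Delta<\Delta_1$, where $\Delta_j$ is optimal for a law $\mu_j$ of full support. The right derivative of $\int\Phi\,d\mu_j$ at $\Delta$ is nonnegative for $j=0$ and nonpositive for $j=1$, so it vanishes for some mixture. Finally, $\Phi(1-q,-\Delta)=\Phi(q,\Delta)$. Hence $I=-I$, $\tau(0)=1/2$, and $R(-\Delta)$ is $R(\Delta)$ with its coordinates exchanged.

\paragraph{Step 3: three distinct collinear points.}
Let $\Delta\in I$ and $f\in M(q,\Delta)$. There is a number $c$ with
\begin{equation}\label{kkt}
c\in\partial C_\phi(q,f),\qquad -c\in\partial C_\psi(q,f+\Delta).
\end{equation}
For any such $c$, the number $-c$ is a subgradient of $\Phi(q,\cdot)$ at $\Delta$. So $c=\lambda(q-\tau)$.

Taking $q=\tau\ne1/2$ and $f=0$ gives $\phi'(0)=0$. Taking $q>\tau$, so that $f>0$, then gives $\lambda>0$. Equation (\ref{atzero}) becomes
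\begin{equation}\label{ray}
-\big(\psi'(\Delta),\psi'(-\Delta)\big)=\kappa(\Delta)e_{\tau(\Delta)}.
\end{equation}
By convexity of $\psi$, the function $\tau$ is nondecreasing. Since its range is $(0,1)$, the interval $I$ is open. A differentiable convex function has a continuous derivative, so $\tau$, $\kappa$ and $\lambda$ are continuous. Note also that
\begin{equation}\label{const}
\text{$\lambda$ is constant on every interval on which $\tau$ is constant,}
\end{equation}
because $\lambda(\tau-q)$ is nondecreasing in $\Delta$ for $q$ on either side of $\tau$.

We claim that $\lambda<\kappa$. For $q>\tau$ we have $f>0$, and monotonicity of $\partial C_\psi$ gives $-\lambda(q-\tau)\ge-\kappa(q-\tau)$. So $\lambda\le\kappa$. If equality holds at $\Delta$, then $C_\psi(q,\cdot)$ is affine on $[\Delta,\Delta+f]$, and so are $\psi(\cdot)$ and $\psi(-\,\cdot)$. A choice of $q<\tau$ gives the same to the left of $\Delta$. By (\ref{ray}) and (\ref{const}), the functions $\tau,\kappa,\lambda$ are then constant near $\Delta$. Thus $\{\lambda=\kappa\}$ is open and closed in $I$, and $\tau$ is locally constant on it. As $\tau$ is not constant, this set is empty.

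Define the sets
\[
P(t)=\partial\phi(t)\times\partial\phi(-t),\qquad Q(t)=-\{\partial\psi(t)\times\partial\psi(-t)\}.
\]
By (\ref{kkt}), the line through $R(\Delta)$ with direction $e_q$ meets both $P(f)$ and $Q(f+\Delta)$. Every point of any $P(t)$ has a nonpositive coordinate, because $\phi'(0)=0$. Every point of any $Q(t)$ has a coordinate at least as large as that of $Q(\Delta)=\kappa e_\tau$, and hence larger than that of $R(\Delta)$. So $R(\Delta)$ belongs to no $P(t)$ and no $Q(t)$. Along the line, $P(f)$ comes strictly before $R(\Delta)$, and $Q(f+\Delta)$ comes strictly after it.

\paragraph{Step 4: there are no flat pieces or kinks.}
First, $R$ is injective. Suppose that $R(\Delta_1)=R(\Delta_2)=R_0$ with $\Delta_1\ne\Delta_2$. For each $q$, choose $f_j\in M(q,\Delta_j)$. Either $f_1\ne f_2$ or $f_1+\Delta_1\ne f_2+\Delta_2$, while $c$ in (\ref{kkt}) is the same for $j=1,2$. So $P$ or $Q$ is a constant point on some open interval, and this point lies on the line through $R_0$ with direction $e_q$. There are only countably many such points, and none equals $R_0$. They cannot meet all these lines.

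By (\ref{affine}), $\ell_q(R(\Delta))$ is nonincreasing in $\Delta$. Letting $q\to1$ and $q\to0$ shows that the first coordinate of $R$ is nonincreasing and the second is nondecreasing. By injectivity, $\ell_q\circ R$ is strictly decreasing for every $q\in(0,1)$.

Second, $M(q,\Delta)$ is a single point. Otherwise both terms in (\ref{profile}) are affine on it. Its midpoint then satisfies (\ref{kkt}) with the same $c$ for all nearby gaps, contradicting the strict monotonicity of $\ell_q\circ R$. Write $f(q,\Delta)$ for the minimizer. By uniqueness and coercivity it is continuous on $(0,1)\times I$.

Third, $f(\cdot,\Delta)$ is injective. Suppose that it agrees at $q_1<q_2$. Then $\Phi(\cdot,\Delta)$ is affine on $[q_1,q_2]$. Integrating (\ref{affine}) shows that the same holds for $\Phi(\cdot,\Delta')$ at every $\Delta'\in I$. The minimizer $\bar f=f((q_1+q_2)/2,\Delta')$ is therefore optimal at both $q_1$ and $q_2$. Each of $P(\bar f)$ and $Q(\bar f+\Delta')$ now meets two lines through $R(\Delta')$ without containing $R(\Delta')$, so neither is a single point. This confines $\bar f$ and $\bar f+\Delta'$ to fixed countable sets, which is impossible for all $\Delta'\in I$.

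Thus $f(\cdot,\Delta)$ is strictly monotone, and it is increasing by Step 1. Repeat the first argument of Step 1 at $t=f(q_0,\Delta)$, with $q_0$ in place of $\pi$. It shows that $\phi$ is differentiable at $\pm t$ and $\psi$ at $\pm(t+\Delta)$.

Let $I_1$ and $I_3$ be the ranges of $f(q,\Delta)$ and $f(q,\Delta)+\Delta$, and put $I_2=I$. These are symmetric open intervals. On them define the continuous curves
\[
\gamma_1(t)=P(t),\qquad\gamma_2(t)=R(t),\qquad\gamma_3(t)=Q(-t).
\]
Their coordinates are monotone in opposite directions. Neither $\gamma_1$ nor $\gamma_3$ is constant on an interval, since varying $q$ with $\Delta$ fixed moves these points to different lines through $R(\Delta)$. Hence $\ell_q\circ\gamma_1$ and $\ell_q\circ\gamma_3$ are strictly increasing for every $q\in(0,1)$.

\paragraph{Step 5: the arcs lie on a cubic.}
We adapt the classical trace argument for the converse of Abel's theorem, in its Radon transform form \citep[see][]{griffiths,henkin}. Let
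\[
\Lc=\{(q,\ell_q(R(\Delta))):0<q<1,\ \Delta\in I\}.
\]
This set is open, and its section $\Lc_q$ at each $q$ is an interval. For $(q,c)\in\Lc$, the line $\ell_q=c$ meets $\gamma_i$ at exactly one time $t_i(q,c)$. These times are continuous and sum to zero. Let $\sigma_i(t)$ be the sum of the coordinates of $\gamma_i(t)$, and put $s_i=\sigma_i(t_i)$. Step 3 gives $s_1<s_2<s_3$.

For $n\ge0$ define the continuous function
\[
U_n(q,c)=\sum_{i=1}^3\int_0^{t_i(q,c)}\sigma_i(t)^n\,dt.
\]
Locally in $\Lc$, the $i$th term is a constant plus
\[
\pm\int_K\mathbf 1\{\ell_q(\gamma_i(t))\le c\}\,\sigma_i(t)^n\,dt,
\]
where $K\subset I_i$ is a compact interval and the sign depends only on $i$. Since $\ell_q(u,v)=qs-v$, the indicator is, for fixed $t$, a function of $c-q\sigma_i(t)$. It is therefore annihilated by $\partial_q+\sigma_i(t)\partial_c$ in the sense of distributions. Fubini's theorem gives $\partial_cU_{n+1}=-\partial_qU_n$. As $U_0=0$, we get $\partial_c^nU_n=0$. By continuity, $U_n(q,\cdot)$ is a polynomial of degree less than $n$ on $\Lc_q$, for every $q$.

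Fix $q$, and regard $dt_i$ as a signed Stieltjes measure in $c$. We have shown that
\[
\sum_is_i^n\,dt_i=m_n(c)\,dc,
\]
where $m_0=m_1=0$ and $m_n$ is a polynomial of degree at most $n-2$ for $n\ge2$. Solving the Vandermonde system for $n=0,1,2$ gives
\begin{equation}\label{speed}
dt_i=\frac{m_2\,dc}{\prod_{j\ne i}(s_i-s_j)}.
\end{equation}
The constant $m_2$ is positive, because $t_1$ is strictly increasing. Substituting back,
\[
\frac{m_{n+2}(c)}{m_2}=\sum_i\frac{s_i^{n+2}}{\prod_{j\ne i}(s_i-s_j)}=h_n(s_1,s_2,s_3),
\]
where $h_n$ is the complete homogeneous symmetric polynomial of degree $n$. The elementary symmetric functions of $s_1,s_2,s_3$ are $h_1$, $h_1^2-h_2$ and $h_1^3-2h_1h_2+h_3$. They are thus polynomials in $c$ of degrees at most $1$, $2$ and $3$. It follows that
\[
F^{(q)}=m_2^{-1}\prod_{i=1}^3\{s-s_i(c)\}
\]
is a polynomial of total degree three in the linear coordinates $s=u+v$ and $c=\ell_q(u,v)$.

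The roots $s_i(c)$ are simple and hence smooth, and (\ref{speed}) reads $dc/dt_i=\partial_sF^{(q)}$. So $\gamma_i$ is differentiable at the times $t_i(q,c)$. Its velocity is tangent to $\{F^{(q)}=0\}$ and satisfies
\[
\ell_q(\dot\gamma_i)=\partial_sF^{(q)}=\ell_q\big(F^{(q)}_v,-F^{(q)}_u\big)\ne0.
\]
Therefore $\gamma_i$ solves (\ref{flow}) for $F^{(q)}$ at these times. For $i=2$ they make up all of $I_2$.

\paragraph{Step 6: the cubic does not depend on $q$.}
Fix $q$ and a nondegenerate compact interval $K\subset\Lc_q$. Suppose that a polynomial of degree at most three vanishes at $\gamma_i(t_i(q,c))$ for all $c\in K$ and $i=1,2,3$. Then it is a constant multiple of $F^{(q)}$. Indeed, on each of these lines it has the same three roots, and its coefficient of $s^3$ does not depend on $c$.

Since $\Lc$ is open, this applies to $F^{(q')}$ for all $q'$ near $q$. The multiple is one, because both polynomials give the velocity of $\gamma_2$. So $F^{(q)}$ is locally constant in $q$, and equals a single polynomial $F$. The same observation applies to $F(v,u)$, since the arcs are symmetric. Comparing on the diagonal, where $F$ does not vanish identically, gives $F(v,u)=F(u,v)$.

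We have $F(0,0)=0$ because $\gamma_1(0)=(0,0)$. On the line with $q=\tau(\Delta)$ through $R(\Delta)$, the roots are $0<\lambda<\kappa$ and the leading coefficient is $1/m_2>0$. This is C1. Step 3 gives C2. Convexity of the losses and (\ref{flow}) give C3. The curves $\gamma_i$ are injective solutions of (\ref{flow}) with the starting points and images required in Section \ref{sec:cubic}. Hence $F$ is admissible and generates $(\phi,\psi)$.

Finally, let any admissible cubic generate the pair. By the sufficiency proof, its lower and upper points, and the numbers $\lambda_\pi(q-\pi)=C_\phi'(q,f^*)$, are determined by the minimizers of $J$. So it has the same three arcs as $F$ and is a multiple of $F$. The multiple is one, by $\phi''(0)=F_v(0,0)>0$.\qed

\subsection*{Proof of Corollaries \ref{family} and \ref{familiar}}
The open set in Corollary \ref{family} was found in Example 2. The cubic $(u-v)^2=4b^2s(1-s)(1-k^2s)$ of that example is nonsingular as a projective curve, so the singular members form a proper algebraic subset. On a nonsingular cubic, $dt=du/F_v$ is a holomorphic differential, and inverting its integral expresses $u$ as a nonconstant elliptic function of $t$. Now apply (\ref{gen}).

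For Corollary \ref{familiar}(i), solutions of (\ref{flow}) are analytic. We have $\phi'(0)=0$ and $\psi'(0)=-\kappa_{1/2}/2$. At $\gamma_1(0)$ and $\gamma_3(0)$, symmetry gives $F_u=F_v$, and their sum is positive. The claims about second derivatives follow from (\ref{ode}).

For (ii), the hinge and DWD losses are affine near zero, contrary to (i). For an exponential loss, the upper arc lies on a hyperbola $uv=\rho>0$. Then $uv-\rho$ divides $F$. The quotient is affine, symmetric and zero at the origin, so it is a multiple of $s$. Thus $F$ has a negative root on the diagonal, contrary to C1.

For (iii), Example 1 proves sufficiency. Conversely, the upper arc of the logistic loss lies on $s=1$, so $F=(s-1)G$ for a symmetric quadratic $G$ vanishing at the origin. On that arc, (\ref{ode}) gives $G=F_v=\psi''=uv$. Hence $G=uv+\theta s(s-1)$ for some $\theta$. Condition C1 at $\pi=1/2$ forces $\theta>0$. So $F$ is (\ref{logF}), and $\phi$ is given by (\ref{partner}).\qed

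\subsection*{Proof of Theorem \ref{regret}}
We use the notation of the sufficiency proof. Let $W=\{\xv:c(\xv)f(\xv)\le0\}$. At a point of $W$, zero lies between $f$ and $f^*$. By convexity,
\[
D_{\xv}(f)\ge D_{\xv}(0)=\max_t\{ct-C_\phi(q,t)+\phi(0)\}\ge\frac{c^2}{2L},
\]
where we took $t=c/L$ and used $|c|\le\lambda_\pi$. By (\ref{excess}),
\[
\E\big[\{q(\Xv)-\pi\}^2\mathbf 1_W(\Xv)\big]\le\frac{2L}{\lambda_\pi^2}\big\{J(f,\Delta)-\min J\big\}.
\]
On the other hand,
\[
\BER(\sgn f)-\BER^*\le\frac{\E\big[|q(\Xv)-\pi|\,\mathbf 1_W(\Xv)\big]}{2\pi(1-\pi)}.
\]
The Cauchy--Schwarz inequality completes the proof.\qed

\end{document}
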